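# Sharp thresholds for the hardness of approximate reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth proved that counting the models of a monotone 2CNF formula on $n$ variables is NP-hard even within a factor $2^{n^{1-\varepsilon}}$. He proved the same for binary Horn formulae with three occurrences per variable. We determine the exponential factor at which each problem stops being hard. It is $2^{n/4}$ for the first and $2^{0.1469\ldots n}$ for the second. Every smaller constant in the exponent gives an NP-hard problem, and every larger one is attained in randomized polynomial time.

We also find the threshold for every larger bound on occurrences in binary Horn formulae, for monotone and Horn formulae of every clause length, and for the degree of belief in binary theories. Some of the lower bounds use the recent proof of the Unique Games Conjecture. The algorithms are independent of it.

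## 1. Introduction

Many forms of probabilistic inference amount to counting the models of a propositional theory. Roth [19] showed that this remains intractable for languages in which deduction is easy, even when an error factor of $2^{n^{1-\varepsilon}}$ is allowed. Later work raised the hard factor to $2^{cn}$ for some $c>0$ [20]. On the other hand, the answer $2^{n/2}$ is within a factor $2^{n/2}$ for every satisfiable formula. What remains is to find the constant in the exponent.

We find it for both languages in Roth's theorem. For monotone 2CNF, recent results on vertex cover immediately give hardness for all $c<1/4$. Our contribution there is a matching algorithm. The classical algorithms for vertex cover do not suffice, because the largest independent set of a graph does not determine the exponential order of the number of independent sets. For Horn formulae with few occurrences we give both a stronger reduction and a matching algorithm. To our knowledge, none of the nontrivial thresholds below was known.

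Section 2 gives background, and Section 3 states the counting results. Section 4 treats inference and credits related techniques. Section 5 lists open problems. The proofs of the counting results are in the appendix.

## 2. The computational complexity of approximate counting

Logarithms are to base 2. A number $\hat M$ approximates $M\ge0$ *within* $r$ if $M/r\le \hat M\le rM$. Randomized algorithms must succeed with probability at least $3/4$.

A problem on $n$ variables has **threshold** $\gamma$ if the following both hold.

- For every fixed $0<\gamma'<\gamma$, approximation within $2^{\gamma'n}$ is NP-hard.
- For every fixed $\gamma'>\gamma$, approximation within $2^{\gamma'n}$ is possible in randomized polynomial time.

Unless NP = RP, a problem has at most one threshold.

The models of a monotone 2CNF formula correspond to the independent sets of a graph. Counting them admits an approximation scheme up to degree five [25]. From degree six on, it is hard within some exponential factor [20]. Dyer, Goldberg, Jalsenius and Richerby [5] study which bounded-degree Boolean languages admit approximation schemes, and Zuckerman [26] proved that even the logarithm of the count is hard to approximate multiplicatively. These results do not identify the best exponential factor.

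Our reductions start from the following result. A vertex set of a hypergraph is *independent* if it contains no edge.

**Theorem 2.1** ([13, 16]). *For every $k\ge2$ and every sufficiently small $\eta>0$, it is NP-hard to distinguish the following cases for a $k$-uniform hypergraph on $N$ vertices.*

- *Yes: some independent set has at least $(1-1/k-\eta)N$ vertices.*
- *No: every independent set has at most $\eta N$ vertices.*

Khot and Regev [13] derived this from the Unique Games Conjecture, which is proved in the 2026 preprint [16]. Vertex weights are removed by the usual duplication. For $k\ge4$, Karthik and Minzer [11, Theorem 4.1 and Remark 1.8] give a proof that avoids the conjecture. We depend on [16] only through the cases $k=2,3$.

## 3. Summary of model-counting results

Let $Z(\Sigma)$ be the number of models of $\Sigma$, and let $P_\Sigma=Z(\Sigma)/2^n$. We use the notation of [19]. MONCNF and HORN denote monotone and Horn CNF formulae. A prefix $k$ bounds the clause length, and a prefix $d\mu$ bounds the number of occurrences of each variable. The literals of a clause are on distinct variables.

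We also write $k$IHS for the Horn formulae made of negative clauses of length at most $k$, implications $x\to y$, and positive unit clauses.

For $d\ge3$ define
$$w_0=1,\qquad w_{j+1}=1+w_j^{\,d-1},\qquad \beta_d=(d-2)\lim_{j\to\infty}\frac{\log w_j}{(d-1)^j}.$$
For $d=3$ the sequence is $1,2,5,26,677,\dots$, and $2^{\beta_3}=1.5028\ldots$ is its growth constant, studied by Aho and Sloane [1].

| | Language $\mathcal L$ | $\gamma(\mathcal L)$ |
|---|---|---|
| (1) | 2MONCNF, 2HORN, 2CNF | $1/4$ |
| (2) | $d\mu$-2HORN, $d\mu$-2CNF, for $d\ge3$ | $\beta_d/4$, which is $0.1469\ldots$ for $d=3$ |
| (3) | $k$MONCNF, $k$IHS, for $k\geq1$ | $(1-1/k)/2$ |
| (4) | MONCNF, 3HORN, HORN | $1/2$ |

### 3.1. Statements of results

The first two theorems together say that $\gamma(\mathcal L)$ is the threshold of $\mathcal L$.

**Theorem 3.1** (Hardness of approximation). *For each language in the table and each $0<\gamma'<\gamma(\mathcal L)$, approximating $Z(\Sigma)$ within $2^{\gamma'n}$ for $\Sigma\in\mathcal L$ is NP-hard.*

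**Theorem 3.2** (Positive results). *For each language in the table and each $\gamma'>\gamma(\mathcal L)$, a randomized polynomial-time algorithm approximates $Z(\Sigma)$ within $2^{\gamma'n}$ for $\Sigma\in\mathcal L$.*

For binary clauses a simple procedure attains the threshold itself.

**Random-Branch**, on a satisfiable 2CNF formula:

1. Make every entailed literal true and remove its variable.
2. If no variable remains, stop.
3. Otherwise make a *decision*: choose a remaining variable uniformly and give it a uniformly random value. Return to step 1.

A variable counts as remaining even if it no longer occurs in any clause.

**Theorem 3.3.** *Let $\Delta$ be the expected number of decisions made on $\Sigma$. Then*
$$\Delta\le\log Z(\Sigma)\le\frac{n+\Delta}{2}.$$
*Equivalently, $q=2^{\Delta-n}$ satisfies $q\le P_\Sigma\le\sqrt q$. In particular, $Z(\Sigma)$ can be approximated within $2^{n/4}$ in randomized polynomial time.*

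The table settles every language that is defined by clause types and closed under shortening clauses. A clause has *type* $(p,q)$ if it has $p$ positive and $q$ negative literals.

**Corollary 3.4.** *Let a language allow a set of types closed under decreasing either coordinate. Let $k$ and $k'$ be the suprema of the lengths of its negative and its positive clauses. Assume $k\ge\max(k',1)$, negating all variables if necessary.*

- *If $k'\le1$ and type $(1,2)$ is not allowed, the threshold is $(1-1/k)/2$, with $1/\infty=0$.*
- *If $k'\le1$ and type $(1,2)$ is allowed, the threshold is $1/2$.*
- *If $k'\ge2$ and all clauses have length at most two, the threshold is $1/4$.*
- *Otherwise approximation within any factor is NP-hard.*

**Proof.** The first language lies between negated $k$MONCNF and $k$IHS, and is Horn. The second is Horn and contains the formulae built in Section A.2 for 3HORN. The third is 2CNF. The last expresses $x\ne y$ and some clause of length three, so its satisfiability problem is NP-hard. □

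## 4. From counting to approximate reasoning

### 4.1. Degree of belief

The degree of belief in $\alpha$ given a satisfiable theory $\Sigma$ is $P_{\alpha|\Sigma}=Z(\Sigma\wedge\alpha)/Z(\Sigma)$. Estimating the two counts separately gives only the trivial factor $2^{n/2}$. However, the two errors can be controlled together.

**Theorem 4.1.** *For 2CNF formulae $\Sigma$ and $\alpha$ on $n$ variables in total, computing $P_{\alpha|\Sigma}$ has threshold $1/4$. Hardness holds even when $\Sigma$ is monotone and $\alpha$ is a single literal.*

**Proof.** Given a monotone 2CNF formula $\Psi$ on $x_1,\dots,x_{n-1}$, let
$$\Sigma=\Psi\wedge\bigwedge_i(x_0\vee x_i),\qquad \alpha=\bar x_0.$$
Then $P_{\alpha|\Sigma}=1/(Z(\Psi)+1)$, so hardness follows from Theorem 3.1. The algorithm is in Section A.3.4. □

### 4.2. Bayesian belief networks

Roth [19] turns a monotone 2CNF formula into a network with $n$ unbiased sources, a layer of binary OR nodes, and one AND node. The last node is true with probability $P_\Sigma$. Computing this probability therefore has threshold $1/4$, when $n$ is the number of sources.

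### 4.3. Related results

The closest algorithmic work is that of Liu and Yin [14]. They write a log-partition function as an optimization over sequential decisions driven by independent random inputs, a form related to the identity of Hazan and Jaakkola [8]. They then relax the decisions to fractional values. Their relaxation is exact for log-supermodular weights, where it gives additive error $\varepsilon n$. This is essentially our case $k=1$, for which we claim no novelty. Lemma A.2 below uses a similar sequential representation. We apply it where the relaxation is inexact and determine the loss.

Several ingredients are borrowed. Barvinok and Samorodnitsky [2] estimate the size of a set from distances to it. Sampled scenario trees and their rounding come from stochastic optimization [3, 21]. Conditioning on random coordinates to reduce correlation appears in [17] and is applied to partition functions in [10, 18]. Threshold rounding is classical [9, 12].

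Random-Branch is in the tradition of Knuth's random probes of search trees and of SampleCount [7], and its lower bound is of that familiar kind. Its upper bound is a counting analogue of Veldt's theorem [24] that a random greedy independent set has a 2-approximate vertex cover as its complement. Extremal counts of subtrees, as in Lemma A.1, are studied in [22]. The implication cycles in our bounded-degree reduction are Roth's.

## 5. Discussion

For the languages in the table, the constant in the exponent cannot be improved on either side unless NP = RP. Two questions remain. Our algorithms are randomized, and we do not know deterministic ones with the same guarantees. We also do not determine the threshold of $d\mu$-2MONCNF for $d\ge6$, since our bounded-degree reduction needs implications.

## Appendix A. Proofs

### A.1. Preliminaries

We write $H$ for entropy and $h$ for the binary entropy function. For satisfiable $\Sigma$ put $F(\Sigma)=n-\log Z(\Sigma)\in[0,n]$.

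When $d$ is fixed, write $D=d-1$, $g=\lim_j D^{-j}\log w_j$ and $\beta=\beta_d=(D-1)g$.

For a rooted tree $\Gamma$, let $w(\Gamma)$ count the assignments to its nodes in which every true non-root node has a true parent. The empty tree has $w=1$. If the subtrees below the root are $\Gamma_i$, then $w(\Gamma)=1+\prod_i w(\Gamma_i)$. Thus the complete $D$-ary tree with $j$ levels has $w=w_j$.

**Lemma A.1.** *The limit $g$ exists. If $\Gamma$ has $N$ nodes, each with at most $D$ children, then*
$$\log w(\Gamma)\le\beta N+g.$$
*Moreover $g\ge1/D$. For $D\ge3$ we have $g\le1.11/D$, and for $D=2$ we have $\log(3/2)<g<0.59$.*

**Proof.** Let $f(a)=1+a^D$. For $a\ge1$ we have $a^D\le f(a)$ and $f(a)+1\le(a+1)^D$. Hence $\Phi(a)=\lim_j D^{-j}\log f^{(j)}(a)$ exists, and
$$\log a\le\Phi(a)\le\log(a+1),\qquad \Phi(f(a))=D\Phi(a),\qquad \Phi(1)=g.$$
Each iterate $f^{(j)}$ is a polynomial with nonnegative coefficients. Therefore $\Phi$ is convex as a function of $\log a$.

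We prove $\Phi(w(\Gamma))\le\beta N+g$ by induction. It holds for the empty tree. Otherwise pad the root's subtrees with empty trees until there are $D$ of them, and let $\bar w$ be the geometric mean of their counts. Then
$$\Phi(w(\Gamma))=D\Phi(\bar w)\le\sum_i\Phi(w(\Gamma_i))\le\beta(N-1)+Dg=\beta N+g.$$

Finally, $\log w_j\le D^jg\le\log(w_j+1)$. The three numerical claims follow from $j=1$, $j=2$ and $j=4$, respectively. □

### A.2. Hardness of approximate counting

**Proof of Theorem 3.1.** We reduce from Theorem 2.1. By taking disjoint copies we may assume that $N$ is large. It suffices to give bounds on $\log Z$ in the two cases that are more than $2\gamma'n$ apart. We always take $\eta$ small enough in terms of $\gamma'$.

*Rows (1) and (3).* For $k=1$ there is nothing to prove. For $k\ge2$, write one positive clause for each edge. The models are the complements of independent sets, and $n=N$. In the Yes case $\log Z\ge(1-1/k-\eta)n$, and in the No case $\log Z\le h(\eta)n$. Negating all variables gives the Horn versions.

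*Row (2).* Take $k=2$, and let $V$ be the vertex set. Choose the least $j$ for which $L=(D^j-1)/(D-1)\ge N^2$. Build the following formula.

- For each $v\in V$, create variables $x_{v,u}$, $u\in V$, and join them in a cycle of implications.
- For each edge $uv$, add $\bar x_{u,v}\vee\bar x_{v,u}$.
- For each $v$, create a complete $D$-ary tree of $L$ new variables. Every non-root node implies its parent, and the root implies $x_{v,v}$.

This is a $d\mu$-2HORN formula of polynomial size, with $n=NL+N^2=(1+o(1))NL$.

In a model each cycle is constant, and the true cycles form an independent set. The tree of a false cycle has one assignment, and the tree of a true cycle has $w_j$. Hence $Z=\sum_I w_j^{|I|}$, summed over independent sets $I$. The two cases give
$$\log Z\ge(\tfrac12-\eta)N\log w_j\qquad\text{and}\qquad \log Z\le N+\eta N\log w_j.$$
Since $\log w_j=(\beta+o(1))L$, these bounds differ by $(\frac12-2\eta-o(1))\beta n$.

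*Row (4).* For MONCNF, take $k$ large in row (3).

For 3HORN, create a variable $x_v$ for each vertex. For each edge $\{v_1,\dots,v_k\}$, create variables $e_1,\dots,e_k$ and clauses
$$x_{v_1}\to e_1,\qquad e_{i-1}\wedge x_{v_i}\to e_i\quad(2\le i\le k),\qquad \bar e_k.$$
An assignment to the $x_v$ extends to a model exactly when its true set is independent.

Let $A$ be the number of variables so far. For each $v$, add $A$ new variables, each implying $x_v$. Then $n=A(N+1)$. The two cases give $\log Z\ge(1-1/k-\eta)AN$ and $\log Z\le A+\eta AN$. These bounds differ by $(1-1/k-2\eta-o(1))n$. Take $k$ large. □

### A.3. Positive results

#### A.3.1. Reducing counting to optimization

Fix positive integers $T,Q,B$. A *frame* consists of the following independent uniform choices for each $i\in[n]$:

- a *stage* $t(i)\in[T]$;
- *seeds* $u_i(1),\dots,u_i(B)\in[Q]$.

A *scenario* is a sequence $s\in[B]^T$. We write $\mathbb E_s$ for the average over scenarios.

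A *plan* $\sigma$ for a set $M\subseteq\{0,1\}^n$ assigns to each scenario a point $y(s)\in M$ and *levels* $a_i(s)\in\{0,\dots,Q\}$. The level $a_i(s)$ may depend only on $s_1,\dots,s_{t(i)-1}$. Put
$$x_i(s)=\mathbf 1[u_i(s_{t(i)})\le a_i(s)],\qquad \phi(j)=1-h(j/Q),$$
and define the cost and the defect by
$$\operatorname{cost}(\sigma)=\mathbb E_s\sum_i\phi(a_i(s)),\qquad \operatorname{def}(\sigma)=\mathbb E_s\sum_i|x_i(s)-y_i(s)|.$$
A plan for a formula means a plan for its set of models.

**Lemma A.2.** *For every $\varepsilon\in(0,1)$ there are integers $K,T,Q,B$ with the following property. Let $M\subseteq\{0,1\}^n$ be nonempty, and let $F=n-\log|M|$. With probability at least $0.9$ over the frame:*

*(a) some plan for $M$ has $\operatorname{cost}\le F+\varepsilon n$ and $K\operatorname{def}\le\varepsilon n$;*

*(b) every plan for $M$ has $\operatorname{cost}+K\operatorname{def}\ge F-\varepsilon n$.*

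**Proof.** Choose $K\ge1$ with $\log(1+2^{-K})\le\varepsilon/2$, and put $K'=2K/\varepsilon$. Choose $T$ and an even $Q$ such that
$$K'\left(10/\sqrt T+1/Q\right)\le\varepsilon/2.$$

Let $\kappa\in\{K,K'\}$. Given the stages, define functions $V_t$ on assignments to the variables of stage at most $t$ by
$$V_T(x)=\kappa\operatorname{dist}(x,M),\qquad V_{t-1}(x)=\min_a\Big\{\sum_{t(i)=t}\phi(a_i)+\mathbb E\,V_t(x,X^a)\Big\}.$$
Here dist is Hamming distance, $a$ ranges over levels for stage $t$, and $X^a$ has independent bits with means $a_i/Q$.

Define $\hat V_t$ by the same recursion, but with $X^a_i=\mathbf 1[u_i(b)\le a_i]$ for a single uniform $b\in[B]$. By backward induction, $\hat V_0$ is the minimum of $\operatorname{cost}+\kappa\operatorname{def}$ over all plans.

*Step 1: $\hat V_0$ is close to $V_0$.* Averages and minima preserve Lipschitz bounds, so each $V_t$ is $\kappa$-Lipschitz. Fix $\kappa,t,x,a$, and consider
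$$\frac1B\sum_{b=1}^B V_t\big(x,(\mathbf 1[u_i(b)\le a_i])_{t(i)=t}\big).$$
Its mean over the seeds is $\mathbb E\,V_t(x,X^a)$. It depends on at most $nB$ seeds, and changing one seed changes it by at most $\kappa/B$. By McDiarmid's inequality [15], it deviates from its mean by more than $\varepsilon n/(2T)$ with probability at most
$$2\exp\big(-\varepsilon^2nB/(2T^2\kappa^2)\big).$$

There are at most $2T(Q+1)^n$ choices of $(\kappa,t,x,a)$. So for a large constant $B$, independent of $n$, no such deviation occurs with probability at least $0.95$. Adding the errors over the stages gives $|\hat V_0-V_0|\le\varepsilon n/2$ for both values of $\kappa$.

*Step 2: a lower bound on $V_0$ when $\kappa=K$.* Generate $X\in\{0,1\}^n$ stage by stage, using minimizing levels in the recursion for $V$. By the chain rule,
$$V_0=n-H(X)+K\,\mathbb E\operatorname{dist}(X,M).$$
By Jensen's inequality,
$$H(X)-K\,\mathbb E\operatorname{dist}(X,M)\le\log\sum_x2^{-K\operatorname{dist}(x,M)}\le\log\big(|M|(1+2^{-K})^n\big).$$
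Hence $V_0\ge F-\varepsilon n/2$.

*Step 3: an upper bound on $V_0$ when $\kappa=K'$.* Order the variables by stage, breaking ties by index. For $Y$ uniform on $M$, let $p_i$ be the conditional probability of $Y_i=1$ given all preceding variables. Let $\bar p_i$ be this probability given only the earlier stages.

Generate $Y$ by $Y_i=\mathbf 1[R_i\le p_i]$, with independent uniform $R_i\in(0,1)$. Let $a_i/Q$ be $\bar p_i$ rounded towards $1/2$ to a multiple of $1/Q$, and let $X_i=\mathbf 1[R_i\le a_i/Q]$.

Condition on the $R_i$ of the stages before $t$. Then the levels of stage $t$ are fixed, and its bits $X_i$ are independent with means $a_i/Q$. Using these levels in the recursion and taking expectations gives
$$V_0\le\mathbb E\sum_i\phi(a_i)+K'\,\mathbb E\sum_i|X_i-Y_i|.$$
The first term is at most $F$, because
$$\sum_i\mathbb E\,h(a_i/Q)\ge\sum_i\mathbb E\,h(\bar p_i)\ge\sum_i\mathbb E\,h(p_i)=\log|M|.$$
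Also $\mathbb E|X_i-Y_i|\le\mathbb E|p_i-\bar p_i|+1/Q$.

Now fix $i$ and the stages of all other variables. The sequence
$$W_t=\mathbb E[Y_i\mid Y_j:\ j\ne i,\ t(j)\le t],\qquad 0\le t\le T,$$
is a martingale, so $\sum_t\mathbb E(W_t-W_{t-1})^2\le1/4$. If $t(i)=t$, then $\bar p_i=W_{t-1}$, and the conditioning in $p_i$ lies between those in $W_{t-1}$ and $W_t$. Hence $\mathbb E(p_i-\bar p_i)^2\le\mathbb E(W_t-W_{t-1})^2$.

Averaged over the stages, $\mathbb E|p_i-\bar p_i|$ is therefore at most $1/(2\sqrt T)$. By Markov's inequality, $\sum_i\mathbb E|p_i-\bar p_i|\le10n/\sqrt T$ with probability at least $0.95$ over the stages. In that event $V_0\le F+\varepsilon n/2$.

Steps 1 and 2 give (b). Steps 1 and 3 give a plan with $\operatorname{cost}+K'\operatorname{def}\le F+\varepsilon n\le2n$. Both terms are nonnegative, so this plan satisfies (a). □

#### A.3.2. The linear program

Let $\Sigma$ be a satisfiable $k$IHS formula. A *fractional plan* $\xi$ consists of numbers $y_i(s)\in[0,1]$ and
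$$1=z_{i,0}(s)\ge z_{i,1}(s)\ge\dots\ge z_{i,Q+1}(s)=0,$$
where $z_{i,j}(s)$ depends only on $s_1,\dots,s_{t(i)-1}$. The two literals of variable $i$ get values $y_i(s)$ and $1-y_i(s)$. In every scenario, the values in each clause must sum to at least 1. Define
$$\operatorname{cost}(\xi)=\mathbb E_s\sum_i\sum_{j=0}^Q\phi(j)\big(z_{i,j}(s)-z_{i,j+1}(s)\big),$$
$$\operatorname{def}(\xi)=\mathbb E_s\sum_i\big|z_{i,u_i(s_{t(i)})}(s)-y_i(s)\big|.$$
An ordinary plan is the special case $z_{i,j}(s)=\mathbf 1[a_i(s)\ge j]$.

Call $\xi$ *admissible* if $K\operatorname{def}(\xi)\le\varepsilon n$. For fixed rational $\varepsilon$, minimizing a linear function over admissible fractional plans is a linear program of polynomial size. Only the objective involves irrational numbers. Computing it to sufficient precision adds an arbitrarily small multiple of $n$ to the errors below, and we suppress this term.

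For $\theta\in(0,1)$, let $\xi_\theta$ be obtained by replacing every entry $z$ of $\xi$ with $\mathbf 1[z\ge\theta]$. Then
$$\int_0^1\operatorname{cost}(\xi_\theta)\,d\theta=\operatorname{cost}(\xi),\qquad \int_0^1\operatorname{def}(\xi_\theta)\,d\theta=\operatorname{def}(\xi).\tag{1}$$

**Lemma A.3.** *Let $\Sigma^+$ be $\Sigma$ without its negative clauses, on the same variables. With probability at least $0.8$, admissible fractional plans exist, and their minimum cost $\lambda$ satisfies*
$$\lambda-\varepsilon n\le F(\Sigma)\le\lambda+\Big(1-\frac1k\Big)\big(F(\Sigma)-F(\Sigma^+)\big)+2\varepsilon n.$$

**Proof.** Suppose Lemma A.2 holds for both $\Sigma$ and $\Sigma^+$. Part (a) gives feasibility and the left inequality.

Let $\xi$ be optimal. Rounding is monotone and fixes the value 1, so every $\xi_\theta$ is a plan for $\Sigma^+$. In each scenario, each negative clause has a variable of value at most $1-1/k$. So $\xi_\theta$ is a plan for $\Sigma$ whenever $\theta>1-1/k$. Apply part (b) to each $\xi_\theta$ and integrate using (1):
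$$\lambda+\varepsilon n\ge\frac1kF(\Sigma)+\Big(1-\frac1k\Big)F(\Sigma^+)-\varepsilon n.$$
Rearranging gives the right inequality. □

#### A.3.3. Bounded degree

The next lemma bounds the effect of deleting all negative clauses when variables occur few times.

**Lemma A.4.** *Let $\Sigma$ consist of implications and negative clauses of length two, with at most $d\ge3$ occurrences per variable. Then*
$$\log Z(\Sigma^+)\le\log Z(\Sigma)+\beta_dn.$$

**Proof.** Regard the implications as arcs. A *sink* is a strongly connected component with no outgoing arc. For each variable outside the sinks, choose as its parent the next vertex on a shortest path to their union.

This divides the variables into *clusters*. A cluster consists of a sink $S$ and trees $\Gamma_1,\dots,\Gamma_c$ whose roots have parents in $S$. Every node of these trees has at most $D$ children. A model of $\Sigma^+$ is constant on $S$, so it has at most $1+\prod_i w(\Gamma_i)$ possible restrictions to the cluster. For a cluster of $N$ variables, define its *excess* as
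$$\log\Big(1+\prod_iw(\Gamma_i)\Big)-\beta N.$$
Likewise, the excess of a tree $\Gamma$ is $\log w(\Gamma)-\beta|\Gamma|$. It suffices to show that the clusters have total excess at most $\log Z(\Sigma)$.

*A lower bound on $Z(\Sigma)$.* Let $e(S)$ be the number of negative clauses meeting $S$, and put
$$\omega(e)=\int_0^1(1-t/2)^e\,dt=\frac{2(1-2^{-e-1})}{e+1}.$$
This function is decreasing. Give each sink a *credit* as follows.

- The sink is *special* if $d=3$ and it is a single variable with three children, each having two children. Its credit is $\log9$.
- Any other sink with $|S|=1$ or $e(S)=0$ is *ordinary*. Its credit is $\omega(e(S))$.
- All remaining sinks have credit 0.

We construct a random model, starting from the all-false assignment. Give each ordinary sink an independent uniform time in $[0,1]$ and a fair coin. Visit these sinks in order of time. Make a sink true if its coin shows heads and no negative clause joins it to a sink that is already true.

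Given the times, each sink that is not blocked when visited contributes one bit of entropy. A sink with time $t$ is unblocked with probability at least $(1-t/2)^{e(S)}$, since a blocking neighbour must be earlier and show heads. So the entropy of the outcome is at least the total credit of the ordinary sinks.

A special sink and its three children appear negated only in the three implications among them. We may therefore give these four variables any of their nine consistent assignments, independently of all other choices.

The result is always a model. Hence the total credit is at most $\log Z(\Sigma)$. It remains to show that each excess is at most the corresponding credit.

*Case 1: $|S|\ge2$.* Each variable of $S$ uses at least two occurrences on arcs inside $S$. So $r=(D-1)|S|-c$ is nonnegative, and $r\ge1$ if $e(S)>0$. Let $A=\prod_iw(\Gamma_i)\ge2^c$. Lemma A.1 gives
$$\log A\le\beta(N-|S|)+gc=\beta N-gr.$$
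The excess is thus at most $\log(1+2^{-c})-gr$.

If $e(S)=0$, this is at most $1=\omega(0)$. If $r\ge D$, it is at most 0, because $gD\ge1$. In the remaining case $1\le r\le D-1$, so $c\ge D-1$, and it suffices to check that $\log(1+2^{1-D})\le g$. For $D=2$ this is in Lemma A.1. For $D\ge3$ it follows from $(1+2^{1-D})^D\le2$ and $g\ge1/D$.

In the other cases the cluster is itself a tree, and $e(S)\le d-c$. We use the fact that cutting one subtree off the root yields two trees whose excesses sum to at least the original excess.

*Case 2: $|S|=1$ and $d\ge4$.* If $c\le D$, the excess is at most $g\le1.11/D$. The credit is at least
$$\omega(d)\ge\frac{31}{16(D+2)}>\frac{1.16}D.$$
If $c=d$, cut off one subtree. The excess is at most $2g<1=\omega(0)$.

*Case 3: $|S|=1$ and $d=3$.* Here $g=\beta$. We first show that a binary tree whose root has at most one child has excess at most $1-\beta$. If it has $N\le3$ nodes, it is a path, and $w=N+1\le2(3/2)^{N-1}$ proves the claim. If $N\ge4$, the subtree below the root has $w\ge4$. Lemma A.1 then bounds the excess by $\log(5/4)<1-\beta$.

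There are now four possibilities.

- If $c\le1$, the excess is at most $1-\beta<15/32=\omega(3)$.
- If $c=2$, it is at most $\beta<3/4=\omega(1)$.
- If $c=3$ and some child has at most one child, cut off that child's subtree. The excess is at most $(1-\beta)+\beta=\omega(0)$.
- Otherwise the sink is special, and the excess is at most $2\beta<\log9$. □

**Proof of Theorem 3.2.** Test satisfiability, and output 0 if there is no model. For row (4), output $2^{\lfloor n/2\rfloor}$, treating small $n$ by enumeration.

Suppose that $\Sigma$ is a $k$IHS formula and we know that $F(\Sigma)-F(\Sigma^+)\le bn$. Lemma A.3 locates $F(\Sigma)$ in an interval of length $((1-1/k)b+3\varepsilon)n$. Its midpoint gives an estimate of $Z(\Sigma)$ within $2^{((1-1/k)b+3\varepsilon)n/2}$.

The value $b=1$ is always valid. This proves row (3), after negating all variables in the monotone case.

Given a satisfiable 2CNF formula, eliminate unit clauses by propagation. Then find a model and negate variables so that this model is all-false. These steps preserve the count and increase neither $n$ nor the number of occurrences. Only implications and negative clauses of length two remain. Taking $k=2$ and $b=1$ proves row (1). By Lemma A.4 we may take $b=\beta_d$ in row (2). □

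#### A.3.4. Degree of belief

**Proof of the positive part of Theorem 4.1.** If $\Sigma\wedge\alpha$ has no model, output 0. Otherwise negate variables so that the all-false assignment satisfies it. Both formulae then consist of implications and negative clauses of length at most two.

Put $F_0=F(\Sigma)$ and $F_1=F(\Sigma\wedge\alpha)$, so that $P_{\alpha|\Sigma}=2^{-(F_1-F_0)}$. With probability at least $0.8$, Lemma A.2 holds for both formulae on one frame. Assume that it does.

Compute an admissible fractional plan $\xi$ for $\Sigma$ of minimum cost. Let $\theta$ be uniform in $(1/2,1)$. For a plan $\sigma$ for $\Sigma$, define entry by entry
$$\Pi_\theta\sigma=\xi_\theta\vee(\sigma\wedge\xi_{1-\theta}).$$

This is again a plan for $\Sigma$. Implications and negative unit clauses are clearly preserved. Suppose that both variables of a binary negative clause became true. Their values in $\xi$ would both be at least $1-\theta$, and hence both at most $\theta$. Ignoring finitely many $\theta$, both would be false in $\xi_\theta$ and so true in $\sigma$, which is impossible.

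The defect of $\Pi_\theta\sigma$ is at most the sum of the defects of $\sigma$, $\xi_\theta$ and $\xi_{1-\theta}$. By (1),
$$\mathbb E_\theta\operatorname{def}(\Pi_\theta\sigma)\le\operatorname{def}(\sigma)+2\operatorname{def}(\xi).\tag{2}$$

For fixed $i,s,\theta$, let $b\le b'$ be the levels of $\xi_\theta$ and $\xi_{1-\theta}$. The map $\Pi_\theta$ sends a level $j$ to the nearest point $\pi(j)$ of $[b,b']$. Define $\operatorname{cost}^*$ like cost, with $\mathbb E_\theta\,\phi(\pi(j))$ in place of $\phi(j)$. This is an efficiently computable linear function of a fractional plan. On ordinary plans it equals $\mathbb E_\theta\operatorname{cost}(\Pi_\theta\sigma)$.

Next compute an admissible fractional plan $\zeta$ for $\Sigma\wedge\alpha$ that minimizes $\operatorname{cost}-\operatorname{cost}^*$. With $\tau$ uniform in $(1/2,1)$ and independent of $\theta$, put
$$L=\operatorname{cost}(\zeta)-\operatorname{cost}^*(\zeta),\qquad U=\mathbb E_\tau\operatorname{cost}(\zeta_\tau)-\operatorname{cost}(\xi).$$

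Let $\sigma$ be the plan that Lemma A.2(a) gives for $\Sigma\wedge\alpha$. Then $F_1\ge\operatorname{cost}(\sigma)-\varepsilon n$. Part (b) and (2) give $F_0\le\operatorname{cost}^*(\sigma)+4\varepsilon n$. In the other direction, $F_0\ge\operatorname{cost}(\xi)-\varepsilon n$, and part (b) with (1) gives $F_1\le\mathbb E_\tau\operatorname{cost}(\zeta_\tau)+3\varepsilon n$. Therefore
$$L-5\varepsilon n\le F_1-F_0\le U+4\varepsilon n.$$

It remains to show that $U-L\le n/2$. Let $a\le a'$ be the levels of $\zeta_\tau$ and $\zeta_{1-\tau}$ at $(i,s)$. By (1), which also holds for $\operatorname{cost}^*$,
$$U-L=\frac12\sum_i\mathbb E_{s,\theta,\tau}\big[\phi(a)+\phi(\pi a)+\phi(\pi a')-\phi(a')-\phi(b)-\phi(b')\big].$$
Since $\phi(a)\le1$, it suffices to prove
$$\phi(\pi a)+\phi(\pi a')\le\phi(a')+\phi(b)+\phi(b').$$
The function $\phi$ is convex and nonnegative, so $\phi(v)\le\phi(u)+\phi(w)$ whenever $u\le v\le w$. Apply this as follows.

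- If $b\le a'\le b'$, then $\pi a'=a'$ and $b\le\pi a\le b'$.
- If $a'>b'$, then $\pi a'=b'$ and $b\le\pi a\le a'$.
- If $a'<b$, then $\pi a=\pi a'=b$ and $a'\le b\le b'$.

Thus $2^{-(L+U)/2}$ approximates $P_{\alpha|\Sigma}$ within $2^{(1/4+5\varepsilon)n}$. □

#### A.3.5. Correctness of Random-Branch

Put $\psi(m)=-\log(4m(1-m))\ge0$.

**Lemma A.5.** *Let $\Sigma$ be a satisfiable 2CNF formula that entails no literal. Let $m_v\in(0,1/2]$ be the probability of the less likely value of variable $v$ in a uniform model. Let $C$ be the number of entailed clauses on two distinct variables. Then $\sum_v\psi(m_v)\le C$.*

**Proof.** For $\delta=1-2m\in[0,1)$ we use two inequalities:
$$h(m)\le\sqrt{1-\delta^2},\qquad \psi(m)\le\delta(1-m)\log\frac{1-m}m.\tag{3}$$
The first follows from the bound $h(m)\le(4m(1-m))^{1/\ln4}$ in [23].

For the second, put $A_+=\ln(1+\delta)$, $A_-=-\ln(1-\delta)$ and $\rho=\delta(1+\delta)/2$. The claim is $A_--A_+\le\rho(A_++A_-)$. The logarithmic mean lies between the geometric and arithmetic means, so $A_-\le\delta/\sqrt{1-\delta}$ and $A_+\ge\delta/(1+\delta/2)$. Since $1-\rho=(1-\delta)(1+\delta/2)$, we obtain
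$$(1-\rho)A_-\le\delta\sqrt{1-\delta}\,(1+\delta/2)\le\delta\le(1+\rho)A_+,$$
as required.

Let $\ell_v$ be a literal on $v$ of probability $m_v$. The literals entailed by $\Sigma\wedge\ell_v$ form an assignment $\chi$ to a set $S_v\ni v$. If $\chi$ falsifies one literal of a clause, the other literal is entailed. So $\chi$ satisfies every clause that meets $S_v$, and overwriting any model by $\chi$ gives a model. This is the standard property of propagation in 2CNF [6].

For a uniform model $X$, it follows that $\chi$ is a most likely value of $X_{S_v}$. Its probability is $m_v$. Hence
$$\log(1/m_v)\le H(X_{S_v})\le h(m_v)+\sum_{u\in S_v\setminus\{v\}}h(m_u),$$
where the second step is subadditivity of entropy [4]. We have $\log(1/m)-h(m)=(1-m)\log\frac{1-m}m$. So (3) gives, with $\delta_v=1-2m_v$,
$$\psi(m_v)\le\sum_{u\in S_v\setminus\{v\}}\delta_v\sqrt{1-\delta_u^2}.$$

Sum over $v$. A pair $\{u,v\}$ contributes only if it carries an entailed clause. By Cauchy–Schwarz, its contribution is at most
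$$\delta_v\sqrt{1-\delta_u^2}+\delta_u\sqrt{1-\delta_v^2}\le1.\qquad\square$$

**Proof of Theorem 3.3.** We use induction on $n$. The case $n=0$ is trivial. Removing an entailed literal preserves $Z$ and $\Delta$ and decreases $n$. So assume that no literal is entailed.

Let $\ell$ be the first decision, which is uniform among the $2n$ literals. Suppose it forces $\nu_\ell$ other variables and leaves a formula with parameters $Z_\ell$ and $\Delta_\ell$. Each entailed binary clause gives two implications between literals. Thus
$$\mathbb E\,\nu_\ell=\frac Cn,\qquad \Delta=1+\mathbb E\,\Delta_\ell,\qquad \log Z=1+\mathbb E\log Z_\ell+\frac1{2n}\sum_v\psi(m_v).$$
The lower bound follows from induction and $\psi\ge0$. For the upper bound, induction and Lemma A.5 give
$$\log Z\le1+\frac12\Big(n-1-\frac Cn+\Delta-1\Big)+\frac C{2n}=\frac{n+\Delta}2.$$

Each run takes polynomial time. If a run makes no decision, then $Z=1$. Otherwise $\Delta\ge1$. By Chebyshev's inequality, the average $\hat\Delta$ of $O(n^2)$ runs is within $1/4$ of $\Delta$ with probability at least $3/4$. In that event
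$$\Big|\frac{n+3\hat\Delta}4-\log Z\Big|\le\frac{n-\Delta}4+\frac3{16}\le\frac n4-\frac1{16}.$$
A sufficiently precise rational approximation of $2^{(n+3\hat\Delta)/4}$ is the required estimate. □
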